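# Sharp Degree Bounds for Bézier Simplices in Convex Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bézier simplex can be trained to represent the Pareto set of an $M$-objective problem by minimizing the weighted sum of the objectives, averaged over the weights. The existing guarantee assumes strong convexity and compares the output with the best model of the same degree. It leaves open how much that best model loses, and whether good conditioning is what keeps the loss small. We answer both questions. For every convex problem, even one with a discontinuous solution map, some feasible Bézier simplex of degree $D$ has excess loss at most $4M^2/(D+M)^2$ times that of a random Pareto point. This is optimal up to an absolute constant among all linear models of the same size. For condition number $\kappa\ge2$, we determine the worst case up to absolute constants for all $M$ and $D$. When $1\ll\ln\kappa\ll\min\{M,D\}$, it is asymptotic to $M\ln\kappa/(2(D+1)(D+M))$. Conditioning therefore matters only logarithmically, and its effect saturates once $\ln\kappa$ reaches $M$.

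## 1 INTRODUCTION

Let $f_1,\dots,f_M$, with $M\ge2$, be convex functions on a convex set $\mathscr X\subseteq\mathbb R^L$, and consider the problem

$$\underset{x\in\mathscr X}{\text{minimize}}\quad f(x):=(f_1(x),\dots,f_M(x))^\top .$$

Each Pareto optimal point minimizes $t^\top f$ for some weight $t$ in the probability simplex $\Delta$. Hikima et al. (2025) represent all these minimizers by one Bézier simplex $b(\cdot\,|\,P)$, a polynomial map of degree $D$ with control points $P$. They train it on the loss

$$\mathscr L_{\rm gen}(P):=\mathbb E_t\big[t^\top f(b(t\,|\,P))\big],$$

with $t$ uniform on $\Delta$. For smooth, strongly convex objectives, they bound the distance from preconditioned stochastic gradient descent (SGD) to the minimizer of an empirical version of this loss. The exact Pareto set attains $\mathscr L^*:=\mathbb E_t\min_x t^\top f(x)$, and their analysis does not cover the gap $\inf_P\mathscr L_{\rm gen}(P)-\mathscr L^*$.

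Kobayashi et al. (2019) proved that Bézier simplices approximate every continuous map, without a rate. Gorissen and den Hertog (2012) and Magron et al. (2014) compute polynomial approximations of Pareto fronts. Zhu et al. (2024) proved an $\mathrm O(\ln D/D)$ rate for sum-of-squares lower bounds on the value function of a parametric problem, which need not be convex. The closest work is that of Dong et al. (2025). For smooth, strongly convex problems with one parameter, they bound the uniform suboptimality of polynomial solution paths. Their bound is $\mathrm O(D^{-2\nu})$ if the $\nu$th derivative of the true path has bounded variation, and it is geometric if the path is analytic. This approach first approximates the solution map and then converts distance into loss. Its constants thus depend on the regularity of both the map and the objectives.

In this paper, we show that neither kind of regularity is needed, and we determine how much strong convexity and smoothness help. Our contributions are as follows.

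(i) Over all convex problems, the worst normalized gap is of order $M^2/(D+M)^2$. The lower bound also applies to finite solution sets and to every other linear model of the same size. If the control points must be feasible, the order deteriorates to $M/(D+M)$.

(ii) For condition number $\kappa$, we find the order of the worst gap jointly in $M$, $D$ and $\kappa$. In the range where it grows like $\ln\kappa$, we find the exact leading constant.

(iii) We show that the preconditioned update of Hikima et al. (2025), run with fresh samples, reaches these bounds up to a factor of two on smooth convex problems.

Several of our tools come from other areas. Positive polynomial kernels are standard in the analysis of sum-of-squares hierarchies (Fang and Fawzi, 2021; Slot, 2022). Schlosser (2025) uses convexity to transfer such rates to the cost of an averaged point in a single optimization problem. The kernel in Lemma A.1, including the choice of a Jacobi zero, is adapted from Navascués et al. (2009). Deducing low-degree concentration from stability under noise is familiar from learning theory (Klivans et al., 2004). To our knowledge, the resulting bounds for Pareto sets and the matching hard instances are new.

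**Notation** The Euclidean norm is $\|\cdot\|$. Unless stated otherwise, $s$ and $t$ are independent and uniform on $\Delta$ inside an expectation, and $\|g\|_U^2:=\mathbb E\|g(t)\|^2$. We write $\mathscr P_D$ for the polynomials of degree at most $D$ on $\Delta$, and $\Pi_D$ for the orthogonal projection onto $\mathscr P_D$. Operators act on vector-valued maps coordinatewise. Throughout, $D\ge0$ and

$$\Lambda:=(D+1)(D+M).$$

## 2 PRELIMINARIES

### 2.1 Probability Simplex

Let $\Delta:=\{t\in\mathbb R^M_{\ge0}:\sum_m t_m=1\}$. A uniform point of $\Delta$ has mean $\bar t=(1/M,\dots,1/M)^\top$, and each coordinate has variance $\frac{M-1}{M^2(M+1)}\le M^{-2}$.

**Definition 2.1.** A *convex problem* consists of a closed convex set $\mathscr X\subseteq\mathbb R^L$ and continuous convex functions $f_1,\dots,f_M$ on $\mathscr X$ that admit a bounded measurable selection $x^*(t)\in\operatorname{argmin}_{x\in\mathscr X}t^\top f(x)$, $t\in\Delta$.

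If $\mathscr X$ is compact or all objectives are coercive, the minimizer of least norm is such a selection. We put $v(t):=t^\top f(x^*(t))$, so that $\mathscr L^*=\mathbb E\,v(t)$.

### 2.2 Bézier Simplex

Let $\mathbb N_D^M:=\{d\in\mathbb N^M:\sum_m d_m=D\}$, a set of size $N=N_D:=\binom{D+M-1}{D}$. The Bernstein polynomials $z_d(t):=\binom Dd t^d$, $d\in\mathbb N^M_D$, form a basis of $\mathscr P_D$. Collect them in a vector $z(t)$. A Bézier simplex of degree $D$ is a map

$$b(t\,|\,P):=P^\top z(t),$$

where the $N$ rows of $P$ are its control points. We call it *feasible* if it maps $\Delta$ into $\mathscr X$. The control points of a feasible Bézier simplex may lie outside $\mathscr X$.

With $\Sigma:=\mathbb E[z(t)z(t)^\top]$, we have $\|b(\cdot\,|\,P)\|_U^2=\|P\|_\Sigma^2:=\operatorname{Tr}(P^\top\Sigma P)$.

### 2.3 Bernstein–Durrmeyer Operator

For an integer $R\ge0$, use the Bernstein polynomials of degree $R$ to define

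$$k_R(t,s):=N_R\sum_{d\in\mathbb N_R^M}z_d(t)z_d(s),\qquad (T_Rg)(t):=\mathbb E_s[k_R(t,s)g(s)].$$

The function $N_Rz_d$ is the density of the Dirichlet$(d+\mathbf 1)$ law relative to the uniform law. Hence $k_R$ is the joint density of two conditionally independent Dirichlet$(d+\mathbf 1)$ points, where $d$ is uniform on $\mathbb N_R^M$.

**Theorem 2.2** (Derriennic, 1985)**.** *On the orthogonal complement of $\mathscr P_{j-1}$ in $\mathscr P_j$, the operator $T_R$ is multiplication by*

$$\lambda_{R,j}:=\prod_{i=0}^{j-1}\frac{R-i}{R+M+i}.$$

These eigenvalues lie in $[0,1]$, are nonincreasing in $j$, and vanish for $j>R$.

## 3 OUR FRAMEWORK

Define the excess of a point $x$ at weight $t$, and the excess loss of a map $b\colon\Delta\to\mathscr X$, by

$$\Phi_t(x):=t^\top f(x)-v(t),\qquad \mathscr E(b):=\mathbb E\,\Phi_t(b(t)).$$

No feasible point improves on $x$ by more than $\Phi_t(x)$ in all objectives at once. Let $\mathscr E_D$ be the infimum of $\mathscr E$ over feasible Bézier simplices of degree $D$. This is the gap described in Section 1.

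We measure the gap in units of the *conflict* of the problem,

$$V:=\mathbb E_{s,t}\,\Phi_t(x^*(s))=\mathbb E_s\big[(\bar t-s)^\top f(x^*(s))\big].\tag{1}$$

This is the excess incurred by answering a weight with the solution for an independent weight. Neither $V$ nor $\mathscr E_D$ changes if we add constants to the objectives or make an invertible affine change of variables.

Our Bézier simplices will be averages of exact solutions.

**Definition 3.1.** An *averaging kernel with defect $\delta$* is a continuous symmetric function $k\ge0$ on $\Delta\times\Delta$ such that, for all $t$,

$$\mathbb E_s\,k(t,s)=1,\qquad \mathbb E_s[k(t,s)\,s]=(1-\delta)t+\delta\bar t .$$

By Theorem 2.2, $k_R$ is an averaging kernel with defect $M/(R+M)$.

**Lemma 3.2.** *Let $k$ be an averaging kernel with defect $\delta$. For every convex problem, the map $b(t):=\mathbb E_s[k(t,s)x^*(s)]$ takes values in $\mathscr X$, satisfies $\|b\|_U\le\|x^*\|_U$, and has*

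$$\mathscr E(b)\le\mathbb E\big[k(t,s)\,\Phi_t(x^*(s))\big]=\delta V.$$

Indeed, $b(t)$ is an average of points of $\mathscr X$, and both inequalities are instances of Jensen's inequality. For the equality, integrate over $t$ first:

$$\mathbb E\big[k(t,s)\,t^\top f(x^*(s))\big]=\mathbb E_s\big[(s+\delta(\bar t-s))^\top f(x^*(s))\big]=\mathscr L^*+\delta V .$$

Then subtract $\mathbb E[k(t,s)v(t)]=\mathscr L^*$.

Symmetry moves the averaging from the solution map onto the weight, in which the loss is linear. This is why no regularity of $x^*$ is required.

## 4 CONVERGENCE ANALYSIS

This section states our results on convergence in the degree, followed by their consequence for SGD. The proofs are in the supplementary materials. The next assumption is the setting of Hikima et al. (2025), and we impose it only where indicated.

**Assumption 4.1.** $\mathscr X=\mathbb R^L$, and every $f_m$ is $\mu$-strongly convex and $\rho$-smooth, where $\rho/\mu\le\kappa$.

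Let $W(M,D)$ be the supremum of $\mathscr E_D/V$ over convex problems with $M$ objectives and $V>0$, in any dimension $L$. Let $W(M,D,\kappa)$ be the same supremum under Assumption 4.1. The following lemma converts $V$ into more familiar scales.

**Lemma 4.2.** *If each $f_m\circ x^*$ takes values in an interval of length one, then $V\le1/e$. If all objectives are nonnegative, then $V\le(M-1)\mathscr L^*$.*

**Theorem 4.3.** *Every convex problem has a feasible Bézier simplex $b$ of degree $D$ with*

$$\mathscr E(b)\le\frac{4M^2}{(D+M)^2}\,V.\tag{2}$$

*Conversely, for every $M$ and $D$ there is a multi-objective linear program with $V>0$ such that*

$$\mathscr E(b)\ge\frac{M^2}{35(D+M)^2}\,V\tag{3}$$

*for every measurable $b\colon\Delta\to\mathscr X$ whose values span a linear space of dimension at most $N_D$. In particular, $W(M,D)$ is of order $M^2/(D+M)^2$.*

The lower bound covers any rule that selects among $N_D$ points. It also covers any expansion in $N_D$ basis functions, even if the basis is chosen with knowledge of the problem.

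Together with Lemma 4.2, the upper bound gives an approximation ratio that is the same for all problems.

**Corollary 4.4.** *Every convex problem with nonnegative objectives has a feasible Bézier simplex of degree $D$ with*

$$\mathscr L_{\rm gen}(P)\le\Big(1+\frac{4M^2(M-1)}{(D+M)^2}\Big)\mathscr L^* .$$

A simple way to handle constraints is to project the control points onto $\mathscr X$. This gives up the quadratic rate.

**Proposition 4.5.** *If all control points are required to lie in $\mathscr X$, the supremum corresponding to $W(M,D)$ lies between $\frac{M}{2(D+M)}$ and $\frac{M}{D+M}$.*

We next determine the effect of conditioning.

**Theorem 4.6.** *Let $\kappa\ge2$.*

*(a) Under Assumption 4.1, some Bézier simplex $b$ of degree $D$ satisfies*

$$\mathscr E(b)\le\frac{M\,(1+\sqrt{\ln\kappa})^2}{2(D+1)(D+M)}\,V.\tag{4}$$

*(b) There is an absolute constant $c>0$ such that, for all $M$, $D$ and $\kappa$,*

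$$c\,\Psi\le W(M,D,\kappa)\le4\Psi,\qquad \Psi:=\frac{M\,\min\{\ln\kappa,\;M,\;D+1\}}{(D+1)(D+M)} .$$

*(c) Along any sequence with $\kappa\to\infty$ and $\ln\kappa=\mathrm o(\min\{M,D\})$,*

$$W(M,D,\kappa)=(1+\mathrm o(1))\,\frac{M\ln\kappa}{2(D+1)(D+M)} .$$

Solving part (b) for the degree shows when Bézier simplices avoid the curse of dimensionality.

**Corollary 4.7.** *Let $\kappa\ge2$, $0<\varepsilon<c/2$ and $\ell:=\min\{\ln\kappa,M\}$. Up to absolute constants, the least $D$ with $W(M,D,\kappa)\le\varepsilon$ is*

$$\min\big\{\ell/\varepsilon,\ \sqrt{M\ell/\varepsilon}\big\}.$$

*For fixed $\varepsilon$ and $M\to\infty$, the corresponding number of control points is $e^{\mathrm o(M)}$ if and only if $\kappa=e^{\mathrm o(M)}$.*

Finally, consider the update of Hikima et al. (2025), with $B$ fresh uniform weights $t^{(1)},\dots,t^{(B)}$ at each step:

$$P^{(j+1)}=P^{(j)}-\frac{\alpha}{B}\,\Sigma^{-1}\sum_{i=1}^B\nabla_P\Big[(t^{(i)})^\top f\big(b(t^{(i)}\,|\,P)\big)\Big]_{P=P^{(j)}}.\tag{5}$$

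**Theorem 4.8.** *Consider a convex problem on $\mathbb R^L$ with $\rho$-smooth objectives. Run (5) from $P^{(0)}=O$ with $\alpha^{-1}=2\rho(1+N^2/B)$, and let $\bar P$ be the average of $P^{(0)},\dots,P^{(K-1)}$. Then*

$$\mathbb E\,\mathscr L_{\rm gen}(\bar P)-\mathscr L^*\le\frac{8M^2}{(D+M)^2}\,V+\frac{2\rho\,(1+N^2/B)\,\|x^*\|_U^2}{K}.$$

*Under Assumption 4.1 with $\kappa\ge 2$, the first term may be replaced by twice the right-hand side of (4).*

This guarantee is relative to the exact Pareto set. It does not involve the condition number of $\Sigma$, which appears in Theorem 4.7 of Hikima et al. (2025). Since $N\Sigma$ is the matrix of $T_D$ on $\mathscr P_D$, that condition number equals $\binom{2D+M-1}{D}$.

## 5 EXAMPLES

### 5.1 A Solution Map with a Jump

Let $\mathscr X=[0,1]$ and $f(x)=(x,1-x)^\top$. The solution jumps at $t_1=t_2$, so polynomials do not approximate it uniformly. Here $V=1/4$, and (2) nevertheless gives $\mathscr E_D\le4/(D+2)^2$.

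The order $D^{-2}$ is exact for this one problem. Write a feasible $b$ of degree $D\ge1$ as a function of $r=t_1-t_2$, and put $p(r):=b(-r)-b(r)$. Then $p(0)=0$ and $|p|\le1$ on $[-1,1]$. Bernstein's inequality gives $p(r)\le D\arcsin r\le\pi Dr/2$ for $r\in[0,1]$. Hence

$$\mathscr E(b)=\frac12\int_0^1r\,(1-p(r))\,dr\ge\frac12\int_0^{2/(\pi D)}r\Big(1-\frac{\pi Dr}2\Big)dr=\frac1{3\pi^2D^2}.$$

### 5.2 Group LASSO

To obtain strong convexity in their group LASSO example, Hikima et al. (2025) square the group norms and add a ridge term. Our results apply to the unmodified objectives

$$f(x)=\big(\|Ax-y\|^2,\ \|x_{\rm age}\|,\ \|x_{\rm lwt}\|\big)^\top.$$

Suppose that $A$ has full column rank. For $t_1>0$ the minimizer is unique, and optimality along the ray through it gives $\langle Ax^*,Ax^*-y\rangle\le0$. Thus $\|Ax^*\|\le\|y\|$. For $t_1=0$ take $x^*=0$. This selection is bounded, so Corollary 4.4 gives the ratio $1+72/(D+3)^2$ for every such data set.

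## 6 CONCLUDING REMARKS

We have determined the worst-case loss of Bézier simplices of a given degree on convex problems. Convexity alone gives a quadratic rate. For $D\ge M$, strong convexity and smoothness improve the worst case only by replacing one factor $M$ with $\min\{\ln\kappa,M\}$.

The results have limitations. They concern the mean excess loss and do not bound the distance to the Pareto set. The instances that establish the dependence on $M$ and $\kappa$ have many variables, and the worst case for fixed $L$ remains open. The constant $c$ is not optimized, and we do not claim that the gradient complexity in Theorem 4.8 is optimal.

# Supplementary Materials

## A PROOF OF THE UPPER BOUNDS

*Proof of Lemma 4.2.* For the first claim, shift the objectives so that $0\le f_m\circ x^*\le1$. By (1),

$$V\le M\,\mathbb E(1/M-s_1)_+=M\,\mathbb E(s_1-1/M)_+=M\int_{1/M}^1(1-r)^{M-1}dr=(1-1/M)^M\le1/e .$$

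For the second claim, $v$ is concave and Lipschitz, and $f(x^*(s))$ is a supergradient at $s$. Since $v$ is differentiable almost everywhere, (1) and dominated convergence show that $V$ is the right derivative at $\epsilon=0$ of $\mathbb E\,v(s+\epsilon(\bar t-s))$.

The point $s+\epsilon(\bar t-s)$ has density at most $(1-\epsilon)^{-(M-1)}$ relative to the uniform law. As $v\ge0$, the expectation is at most $(1-\epsilon)^{-(M-1)}\mathscr L^*$, with equality at $\epsilon=0$. Comparing derivatives gives the claim. □

**Lemma A.1.** *There is an averaging kernel with defect at most $4M^2/(D+M)^2$ that is a polynomial of degree at most $D$ in $t$.*

*Proof.* Let $\eta$ be uniform on the unit sphere of $\mathbb C^M$. Then $\eta_m=\sqrt{s_m}\,e^{\mathrm i\vartheta_m}$, where $s$ is uniform on $\Delta$ and the phases are uniform and independent of each other and of $s$. For a fixed unit vector $\xi$, the variable $r:=1-|\langle\xi,\eta\rangle|^2$ has density $(M-1)r^{M-2}$ on $[0,1]$.

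Let $q\ge0$ be a polynomial of degree at most $D$ with $\mathbb E\,q(r)=1$, and define

$$k(t,s):=\mathbb E_\vartheta\;q\Big(1-\Big|\sum_m\sqrt{t_ms_m}\,e^{\mathrm i\vartheta_m}\Big|^2\Big).$$

This function is symmetric and nonnegative. It has degree at most $D$ in $t$, because

$$\mathbb E_\vartheta\Big|\sum_m\sqrt{t_ms_m}\,e^{\mathrm i\vartheta_m}\Big|^{2j}=\sum_{d\in\mathbb N^M_j}\binom jd^2t^ds^d .$$

Taking $\xi_m=\sqrt{t_m}$ gives $\mathbb E_sk(t,s)=\mathbb E\,q(r)=1$.

The matrix $C:=\mathbb E[q(r)\,\eta\eta^*]$ has trace one and commutes with every unitary matrix fixing $\xi$. Hence $C=(1-\delta)\xi\xi^*+\delta I/M$ for some $\delta$. The diagonal of this identity says that $k$ has defect $\delta$. Evaluating $\xi^*C\xi$ gives

$$\delta=\tfrac{M}{M-1}\,\mathbb E[r\,q(r)].$$

It remains to choose $q$. Put $j:=\lfloor D/2\rfloor+1$ and $F:=j(j+M-1)$. The Jacobi polynomial of degree $j$ for the weight $r^{M-2}$ on $[0,1]$ is

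$$J(r)={}_2F_1(-j,\,j+M-1;\,M-1;\,r)=1-\frac{F}{M-1}\,r+\frac{F(F-M)}{2M(M-1)}\,r^2-\cdots .$$

Let $0<r_1<\dots<r_j<1$ be its zeros, and take $q$ proportional to $(J(r)/(r-r_1))^2$. Its degree is $2j-2\le D$. Since $J$ is orthogonal to $J(r)/(r-r_1)$, we have $\mathbb E[r\,q(r)]=r_1$. The displayed coefficients give

$$\frac1{r_1}\ge\frac{\sum_ir_i^{-2}}{\sum_ir_i^{-1}}=\frac F{M-1}-\frac{F-M}{M}=\frac{F+M(M-1)}{M(M-1)} .$$

Thus $\delta\le M^2/(F+M(M-1))$. Finally, $j\ge(D+1)/2$ implies

$$4F+4M(M-1)\ge D^2+2MD+4M^2-2M-1\ge(D+M)^2.\qquad\square$$

Lemmas 3.2 and A.1 prove (2).

For the upper bound in Proposition 4.5, apply Lemma 3.2 to $k_D$. The control points of $T_Dx^*$ are the averages $\mathbb E[Nz_d(s)x^*(s)]$, which lie in $\mathscr X$. In particular, $\mathscr E_D\le V$ always holds.

*Proof of Theorem 4.6(a).* Strong convexity gives $\Phi_t(x)\ge\frac\mu2\|x-x^*(t)\|^2$. By Lemma 3.2 and Theorem 2.2, for every $R$,

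$$\frac{MV}{R+M}\ge\frac\mu2\,\mathbb E\big[k_R(t,s)\|x^*(s)-x^*(t)\|^2\big]=\mu\langle x^*,(I-T_R)x^*\rangle_U\ge\mu(1-\lambda_{R,D+1})\|x^*-\Pi_Dx^*\|_U^2 .$$

As $R\to\infty$, we have $(R+M)(1-\lambda_{R,D+1})\to\sum_{i=0}^D(M+2i)=\Lambda$. Therefore

$$\|x^*-\Pi_Dx^*\|_U^2\le\frac{MV}{\mu\Lambda}.\tag{6}$$

Using $\Pi_Dx^*$ would now give a bound linear in $\kappa$. We instead average before projecting.

Put $\chi:=2\Lambda/\ln\kappa$. If $\chi\le M$, the right-hand side of (4) is at least $V$, and the constant map $T_0x^*$ suffices. Otherwise set

$$R:=\lceil\chi\rceil-M,\qquad g:=T_Rx^*,\qquad b:=\Pi_Dg.$$

Then $R+M/2\le\chi\le R+M$. Lemma 3.2 gives $\mathscr E(g)\le MV\ln\kappa/(2\Lambda)$.

If $R\le D$, then $\lambda_{R,D+1}=0$. If $R>D$, apply $\ln(y/x)\ge2(y-x)/(y+x)$, valid for $y\ge x>0$, to each factor of $\lambda_{R,D+1}$. In both cases,

$$\lambda_{R,D+1}\le\exp\Big(-\frac{\Lambda}{R+M/2}\Big)\le\kappa^{-1/2}.$$

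With (6), this gives $\frac\rho2\|b-g\|_U^2\le MV/(2\Lambda)$.

Since $\Phi_t$ is nonnegative and $\rho$-smooth, we have $\|\nabla\Phi_t\|^2\le2\rho\Phi_t$. The descent lemma then gives $\sqrt{\Phi_t(y)}\le\sqrt{\Phi_t(x)}+\sqrt{\rho/2}\,\|y-x\|$. By Minkowski's inequality,

$$\sqrt{\mathscr E(b)}\le\sqrt{\mathscr E(g)}+\sqrt{\rho/2}\,\|b-g\|_U\le\big(\sqrt{\ln\kappa}+1\big)\sqrt{\frac{MV}{2\Lambda}} .$$

This proves (4). The construction also satisfies $\|b\|_U\le\|x^*\|_U$. □

*Proof of the upper bound in Theorem 4.6(b).* If the minimum in $\Psi$ is $\ln\kappa$, use (4) and $(1+\sqrt{\ln\kappa})^2/2\le1+\ln\kappa\le4\ln\kappa$. If it is $M$, use (2). If it is $D+1$, then $\Psi=M/(D+M)\ge1/2$, while $W(M,D,\kappa)\le1$. □

## B PROOF OF THE LOWER BOUNDS

### B.1 Linear Programs

*Proof of (3) and of the lower bound in Proposition 4.5.* Let $S\subset\Delta$ be a finite $\epsilon$-net, and let $\mathscr X$ be the set of probability vectors on $S$. With $e_m$ the $m$th unit vector, put

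$$f_m(x):=\sum_{y\in S}x_y\|e_m-y\|^2 .$$

Since $\sum_mt_m\|e_m-y\|^2=\|t-y\|^2+1-\|t\|^2$, we have

$$\Phi_t(x)=\sum_{y\in S}x_y\|t-y\|^2-\operatorname{dist}(t,S)^2 .$$

Take $x^*(t)$ to be the point mass at a nearest point of $S$. As $\epsilon\to0$, we get $V\to\mathbb E\|t-s\|^2=2\sigma^2$, where $\sigma^2:=\frac{M-1}{M(M+1)}$.

Given $b\colon\Delta\to\mathscr X$, draw $t$ uniformly and then draw $Y\in S$ with law $b(t)$. Then

$$\mathscr E(b)\ge\mathbb E\|t-Y\|^2-\epsilon^2.$$

Suppose that the values of $b$ span a space of dimension at most $N$. Choose a basis of this space from the compact set $\overline{b(\Delta)}\subseteq\mathscr X$ so as to maximize the absolute determinant. By Cramer's rule, each $b(t)$ has coefficients of absolute value at most one in this basis. Hence $b(t)\le N\bar b$ coordinatewise, where the probability vector $\bar b$ is the average of the basis vectors. The mutual information therefore satisfies

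$$I(t;Y)\le\mathbb E\,\mathrm{KL}(b(t)\,\|\,\bar b)\le\ln N .$$

The simplex has $(M-1)$-dimensional volume $\sqrt M/(M-1)!$. Writing $\mathsf h$ for differential entropy in dimension $M-1$, we obtain

$$\mathsf h(t-Y)\ge\mathsf h(t\,|\,Y)\ge\ln\frac{\sqrt M}{(M-1)!\,N}\ge-(M-1)\ln(D+M).$$

The Gaussian maximizes entropy for a given second moment (Cover and Thomas, 2006), so

$$\mathbb E\|t-Y\|^2\ge\frac{M-1}{2\pi e\,(D+M)^2}=2\sigma^2\cdot\frac{M(M+1)}{4\pi e\,(D+M)^2}.$$

Since $4\pi e<35$, inequality (3) holds for small $\epsilon$.

Now suppose that $b$ is a Bézier simplex with control points $p_d\in\mathscr X$. Then $Y$ can be generated by drawing $d$ with law $z(t)$ and then drawing $Y$ with law $p_d$. Consequently,

$$\mathbb E\|t-Y\|^2\ge\mathbb E\|t-\mathbb E[t\,|\,d]\|^2=\tfrac12\mathbb E\big[k_D(t,s)\|t-s\|^2\big]=\frac{M}{D+M}\,\sigma^2 .$$

Letting $\epsilon\to0$ completes the proof of Proposition 4.5. □

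### B.2 Instances with a Given Condition Number

Fix $1\le n\le M$ and $\gamma>0$, and define

$$\theta(t):=\sqrt\gamma\,(t_1,\dots,t_n),\qquad S:=\theta(\Delta),\qquad \varsigma^2:=\gamma n/M^2.$$

Then $\mathbb E\|\theta-\mathbb E\theta\|^2\le\varsigma^2$. For $d\in\mathbb N^n$, let $\phi_d(y):=e^{-\|y\|^2/2}y^d/\sqrt{d!}$. These functions are nonnegative on $S$, and

$$\sum_d\phi_d(y)\phi_d(y')=e^{-\|y-y'\|^2/2}\tag{7}$$

with uniform convergence on $S\times S$. Their mass in degrees at most $D$ is

$$\omega:=\sum_d\|\Pi_D(\phi_d\circ\theta)\|_U^2 .$$

When $\omega$ is small, these functions yield a hard instance.

**Lemma B.1.** *Let $\kappa\ge2$, $0<\beta\le1$ and $1<A\le\sqrt{\beta\kappa}$. If $\omega\le1/(25A^2)$, then some problem satisfying Assumption 4.1 has*

$$\mathscr E_D\ge\max\{\tfrac14\ln A,\ \ln A-1\},\qquad 0<V\le(1+\beta)\varsigma(\varsigma+1)+\frac{8\varsigma^2}{\beta\kappa}.$$

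*Proof. Step 1: construction.* Collect finitely many $\phi_d$ in a vector $\phi$ such that, on $S\times S$,

$$\langle\phi(y),\phi(y')\rangle\ge e^{-\|y-y'\|^2/2}-\frac1{20A}.$$

By (7), $\|\phi\|\le1$. For $p=(a,w)$, where $a\in\mathbb R^n$ and $w$ has the dimension of $\phi$, define

$$\begin{aligned}
g_0(a,w)&:=\max_{y\in S}\big\{\langle a,y\rangle-\langle w,\phi(y)\rangle-\tfrac12\|y\|^2\big\},\\
g_1(p)&:=\min_{p'}\big\{g_0(p')+\tfrac1{2\beta}\|p-p'\|^2\big\},\\
g(p)&:=g_1(p)+\frac{\|p\|^2}{2\beta(\kappa-1)} .
\end{aligned}$$

We use two standard facts (Bauschke and Combettes, 2017). The Moreau envelope $g_1$ is convex and $1/\beta$-smooth. The conjugate of a $\mu$-strongly convex, $\rho$-smooth function is $1/\rho$-strongly convex and $1/\mu$-smooth. Thus $g$ and its conjugate $h:=g^*$ both have condition number at most $\kappa$.

In the variable $x=(u,u')$ dual to $(a,w)$, set

$$f_m(x):=h(x)-(1+\beta)\sqrt\gamma\,u_m\quad(m\le n),\qquad f_m(x):=h(x)\quad(m>n).$$

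This problem satisfies Assumption 4.1. From now on write $\theta=\theta(t)$ and $a=(1+\beta)\theta$. Then

$$t^\top f(x)=h(x)-\langle a,u\rangle,\qquad v(t)=-g(a,0),\qquad x^*(t)=\nabla g(a,0).$$

For every $w$, Fenchel's inequality gives

$$\Phi_t(u,u')\ge\langle w,u'\rangle+g(a,0)-g(a,w).\tag{8}$$

*Step 2: two estimates for $g_1$.* For any $\zeta\in\mathbb R^n$, choosing $p'=(\zeta,w)$ gives

$$g_1((1+\beta)\zeta,w)\le\tfrac{1+\beta}2\|\zeta\|^2-\min_{y\in S}\big\{\tfrac12\|\zeta-y\|^2+\langle w,\phi(y)\rangle\big\}.\tag{9}$$

On the other hand, $g_0$ is at least the affine function obtained by taking $y=\theta$. The Moreau envelope lowers an affine function by $\beta/2$ times the squared norm of its slope. Hence

$$g_1(a,0)\ge\tfrac{1+\beta}2\|\theta\|^2-\tfrac\beta2.\tag{10}$$

*Step 3: the excess loss.* Put $\varphi:=\Pi_D(\phi\circ\theta)$ and $\psi:=\phi\circ\theta-\varphi$. Then $\psi$ is orthogonal to $\mathscr P_D$, and

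$$\|\psi\|_U\le1,\qquad \mathbb E\|\varphi(t)\|\le\sqrt\omega\le\frac1{5A}.$$

Since $r+Ae^{-r}\ge1+\ln A$ for all real $r$, every $y\in S$ satisfies

$$\tfrac12\|\theta-y\|^2+A\langle\psi(t),\phi(y)\rangle\ge1+\ln A-\tfrac1{20}-A\|\varphi(t)\| .$$

Combining this with (9) and (10) gives

$$\mathbb E\big[g_1(a,0)-g_1(a,A\psi(t))\big]\ge1+\ln A-\tfrac1{20}-\tfrac15-\tfrac12=\tfrac14+\ln A .$$

Let $b$ be a Bézier simplex of degree $D$, and let $0<\eta\le1$. Apply (8) at $b(t)$ with $w=\eta A\psi(t)$, and take expectations. The term $\langle w,u'\rangle$ has mean zero by orthogonality. By convexity of $g_1$ in $w$,

$$\mathscr E(b)\ge\eta\big(\tfrac14+\ln A\big)-\frac{\eta^2A^2}{2\beta(\kappa-1)}\ge\eta\big(\tfrac14+\ln A\big)-\eta^2 .$$

The choices $\eta=1/4$ and $\eta=1$ give the bound on $\mathscr E_D$. In particular, $V\ge\mathscr E_D>0$.

*Step 4: the conflict.* Put $\zeta:=\nabla_ag_1(a,0)$. By (9), convexity and (10),

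$$\tfrac{1+\beta}2\|\zeta\|^2\ge g_1((1+\beta)\zeta,0)\ge\tfrac{1+\beta}2\|\theta\|^2-\tfrac\beta2+(1+\beta)\langle\zeta,\zeta-\theta\rangle .$$

Rearranging gives $\|\zeta-\theta\|^2\le\beta/(1+\beta)\le1$. By (1) and the Cauchy–Schwarz inequality,

$$V=\mathbb E\langle a-\mathbb Ea,\nabla_ag(a,0)\rangle\le(1+\beta)(\varsigma^2+\varsigma)+\frac{(1+\beta)^2\varsigma^2}{\beta(\kappa-1)} .$$

The last term is at most $8\varsigma^2/(\beta\kappa)$. □

### B.3 The Order for All Parameters

*Proof of the lower bound in Theorem 4.6(b).* Take

$$n:=\min\{M-1,D+1\},\qquad \sqrt\gamma:=500M(D+n)/n.$$

Let $\mathscr P'$ be the space of polynomials of degree at most $D$ in $t_1,\dots,t_n$. Given these coordinates, the remaining ones equal $1-t_1-\dots-t_n$ times an independent uniform point of a smaller simplex. Conditional expectation therefore maps $\mathscr P_D$ into $\mathscr P'$. It follows that $\Pi_D(\phi_d\circ\theta)$ is the projection of $\phi_d\circ\theta$ onto $\mathscr P'$.

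Let $(p_i)$ be an orthonormal basis of $\mathscr P'$. By (7) and $2|p_i(t)p_i(s)|\le p_i(t)^2+p_i(s)^2$,

$$\omega=\sum_i\mathbb E\big[p_i(t)p_i(s)e^{-\|\theta(t)-\theta(s)\|^2/2}\big]\le\binom{D+n}{n}\sup_t\mathbb E_s\,e^{-\|\theta(t)-\theta(s)\|^2/2}.$$

The Lebesgue density of $(s_1,\dots,s_n)$ is at most $(M-1)\cdots(M-n)\le M^n$. Hence

$$\omega\le\Big(\frac{e(D+n)}n\Big)^n\Big(\frac{\sqrt{2\pi}\,M}{\sqrt\gamma}\Big)^n=\Big(\frac{e\sqrt{2\pi}}{500}\Big)^n\le\frac{e^{-n}}{25}.$$

Apply Lemma B.1 with $\beta=1$ and $A^2=\min\{\kappa,e^n\}$. Here $1\le\varsigma^2\le10^6(D+1)^2/n$, so $V\le8\varsigma^2$ and

$$W(M,D,\kappa)\ge\frac{n\min\{\ln\kappa,n\}}{64\cdot10^6\,(D+1)^2}.$$

Finally, $n\ge\frac12\min\{M,D+1\}\ge\frac{M(D+1)}{2(D+M)}$. The claim follows with $c=10^{-9}$. □

*Proof of Corollary 4.7.* If $D+1\le\ell$, then $\Psi\ge1/2$, so $W(M,D,\kappa)>\varepsilon$. Otherwise, $\Psi$ is within a factor of two of

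$$\min\Big\{\frac{\ell}{D+1},\ \frac{M\ell}{(D+1)^2}\Big\}.$$

Theorem 4.6(b) now gives the stated order for $D+1$. It also excludes $D=0$, where $\Psi\ge\ln2$. For the last statement, $\ln N_D=\mathrm o(M)$ holds exactly when $D=\mathrm o(M)$. For fixed $\varepsilon$, this is equivalent to $\ell=\mathrm o(M)$. □

### B.4 The Leading Constant

*Proof of Theorem 4.6(c).* The upper bound follows from (4). For the lower bound, fix $\delta>0$, take $n:=M$ and $\gamma:=(1+\delta)\Lambda$, and put

$$\tau:=\sqrt{\min\{M,D\}\ln\kappa},\qquad Q_0:=\Lambda/\tau .$$

Then $\tau\to\infty$, $\ln\kappa=\mathrm o(\tau)$, $\tau=\mathrm o(\min\{M,D\})$ and $D+M=\mathrm o(Q_0)$.

For $R\ge D$, Theorem 2.2 gives $\|\Pi_Dg\|_U^2\le\lambda_{R,D}^{-1}\langle g,T_Rg\rangle_U$ for every square-integrable $g$. Summing over the functions $\phi_d\circ\theta$ and using (7), we obtain

$$\omega\le\lambda_{R,D}^{-1}\;\mathbb E\big[k_R(t,s)\,e^{-\gamma\|t-s\|^2/2}\big].\tag{11}$$

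We choose $R$ by a randomization that makes the coordinates independent.

*Step 1: choice of $R$.* Let $G_1,\dots,G_M$ be independent geometric variables on $\{1,2,\dots\}$ with mean $H:=Q_0/M$. This mean tends to infinity. Put $Q:=\sum_mG_m$. Given $G$, let all $X_m$ and $Y_m$ be independent Gamma variables with shape $G_m$ and unit scale. The differences $X_m-Y_m$ are independent, and

$$\mathbb E(X_m-Y_m)^2=2H,\qquad\mathbb E(X_m-Y_m)^4=\mathbb E[12G_m^2+12G_m]\le48H^2 .$$

Set

$$\nu:=\frac{\gamma}{2(1+1/\tau)(1+2/\sqrt M)^2Q_0^2},$$

so that $2\nu Q_0=(1+\delta+\mathrm o(1))\tau$. Using $e^{-r}\le1-r+r^2/2$ for $r\ge0$ in each coordinate gives

$$\mathbb E\,e^{-\nu\|X-Y\|^2}\le\exp\big(-2\nu Q_0+24\nu^2Q_0^2/M\big)=e^{-(1+\delta+\mathrm o(1))\tau}.$$

By Chebyshev's inequality, $|Q-Q_0|\le2Q_0/\sqrt M$ with probability at least $3/4$. Hence some value $q$ of $Q$ in this range satisfies

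$$\mathbb E\big[e^{-\nu\|X-Y\|^2}\,\big|\,Q=q\big]\le\tfrac43\,e^{-(1+\delta+\mathrm o(1))\tau}.\tag{12}$$

Take $R:=q-M$. Then $R-D=(1+\mathrm o(1))Q_0$, so $R>D$ eventually.

*Step 2: return to the simplex.* Condition on $Q=q$. Then $G-\mathbf 1$ is uniform on $\mathbb N^M_R$. Let $X_+$ and $Y_+$ be the sums of the coordinates of $X$ and $Y$. The pair $(t,s):=(X/X_+,Y/Y_+)$ has density $k_R$. The two sums are independent Gamma variables with shape $q$, and they are independent of $(t,s)$.

By Stirling's formula, their density is at least a constant multiple of $q^{-1/2}$ on $[q-\sqrt q,q]$. So the event that both lie in $[q-\sqrt q/\tau,q]$ has probability at least a constant multiple of $\tau^{-2}$. On this event,

$$\|X-Y\|=\|X_+(t-s)+(X_+-Y_+)s\|\le q\|t-s\|+\sqrt q/\tau .$$

Squaring and using the definition of $\nu$ gives

$$\nu\|X-Y\|^2\le\nu(1+1/\tau)q^2\|t-s\|^2+\nu(1+\tau)q/\tau^2\le\tfrac\gamma2\|t-s\|^2+\mathrm O(1).$$

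By (12) and independence, the expectation in (11) is at most $\mathrm O(\tau^2)\,e^{-(1+\delta+\mathrm o(1))\tau}$.

*Step 3: conclusion.* The eigenvalue in (11) satisfies

$$-\ln\lambda_{R,D}=\sum_{i<D}\ln\Big(1+\frac{M+2i}{R-i}\Big)\le\frac{\Lambda}{R-D}=(1+\mathrm o(1))\tau .$$

Thus $\omega\le e^{-(\delta+\mathrm o(1))\tau}$, which is eventually below $1/(25\kappa)$.

Apply Lemma B.1 with $\beta=1/\ln\kappa$ and $A^2=\beta\kappa$. Since $\varsigma^2=\gamma/M\to\infty$, the resulting problem has

$$\mathscr E_D\ge\big(\tfrac12-\mathrm o(1)\big)\ln\kappa,\qquad V\le(1+\delta+\mathrm o(1))\,\frac\Lambda M .$$

As $\delta>0$ was arbitrary, the claim follows. □

## C PROOF OF THE SGD GUARANTEE

The recursion below is standard. Dong et al. (2025) use a similar bound on the gradient variance in terms of the excess loss.

*Proof of Theorem 4.8.* We first show that $z(t)^\top\Sigma^{-1}z(t)\le N^2$. The left-hand side is the maximum of $p(t)^2$ over $p\in\mathscr P_D$ with $\|p\|_U=1$.

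Under the substitution $t_m=|\xi_m|^2$, such a $p$ becomes a function of norm one on the unit sphere of $\mathbb C^M$. It lies in the span of the monomials $\xi^d\bar\xi^{d'}$ with $d,d'\in\mathbb N_D^M$. This span is invariant under the unitary group, which acts transitively on the sphere. Its reproducing kernel is therefore constant on the diagonal and equals its dimension, which is at most $N^2$. Hence $p(t)^2\le N^2$.

Write $b_j:=b(\cdot\,|\,P^{(j)})$ and $y(t):=\nabla\Phi_t(b_j(t))$, so that $\|y\|_U^2\le2\rho\,\mathscr E(b_j)$. The step in (5) is $-\alpha\Gamma$, where $\Gamma$ is an average of $B$ independent copies of $\Sigma^{-1}z(t)y(t)^\top$.

Each copy has squared $\Sigma$-norm at most $N^2\|y(t)\|^2$, and its mean is the control point matrix of $\Pi_Dy$. Conditionally on $P^{(j)}$, it follows that

$$\mathbb E\|\Gamma\|_\Sigma^2\le(1+N^2/B)\|y\|_U^2\le\mathscr E(b_j)/\alpha .$$

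Let $b^\circ=b(\cdot\,|\,P^\circ)$ be the Bézier simplex constructed for (2), or for (4) under Assumption 4.1. In both cases $\|P^\circ\|_\Sigma\le\|x^*\|_U$. Expanding the square and using convexity gives

$$\mathbb E\|P^{(j+1)}-P^\circ\|_\Sigma^2\le\mathbb E\|P^{(j)}-P^\circ\|_\Sigma^2-2\alpha\,\mathbb E[\mathscr E(b_j)-\mathscr E(b^\circ)]+\alpha\,\mathbb E\,\mathscr E(b_j).$$

Sum over $j<K$ and apply Jensen's inequality to obtain

$$\mathbb E\,\mathscr L_{\rm gen}(\bar P)-\mathscr L^*\le2\,\mathscr E(b^\circ)+\frac{\|x^*\|_U^2}{\alpha K}.$$

Substituting (2) or (4) and the value of $\alpha$ proves the theorem. □
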